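# Soft IQCs at Unit Spectral Radius: Exact Stability and Summability for Systems Controllable on the Unit Circle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a discrete-time linear system subject to finitely many soft integral quadratic constraints (IQCs). When its generalized spectral radius is one, Van Scoy and Lessard construct a non-convergent trajectory under a technical condition, and they ask whether that condition is necessary. We show that it is not. We then give a necessary and sufficient condition for robust asymptotic stability, assuming that the spectral radius is at most one, the input matrix has full column rank, and no uncontrollable mode lies on the unit circle. If such a system is stable, then all trajectories satisfying the IQCs belong to $\ell_p$ exactly when $p\ge 4s+2$, for an integer $s\ge0$ determined in the frequency domain. Our condition is decidable for rational data. Stability becomes undecidable if either the bound on the spectral radius or the controllability assumption is dropped.

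## 1 Introduction

Consider the system
$$x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m, \tag{1}$$
whose trajectories are restricted by a finite set of IQCs. Van Scoy and Lessard [1] associate a spectral radius $\rho$ with these data and prove two results.

- If $\rho<1$, the state tends to zero along every trajectory satisfying the IQCs.
- If $\rho=1$, $B$ has full column rank, and a technical condition holds, then some nonzero sum of sinusoids satisfies the dynamics and the IQCs.

This leaves open the behavior at $\rho=1$ when the technical condition fails.

**Main contributions.** Suppose that $\rho\le1$, that $B$ has full column rank $m\ge1$, and that $(A,B)$ has no uncontrollable eigenvalue on the unit circle. No strict feasibility of the IQCs is assumed.

- We characterize robust asymptotic stability. In the stable case we find the exact summability exponent, which is always one of $2,6,10,14,\dots$ (Theorem 1).
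- We construct the matching worst-case trajectories. If $\rho=1$ and the infimum defining $\rho$ is attained, we also realize the cumulative energy of any $\ell_6$ sequence up to a bounded error, with no technical condition (Theorem 2).
- We show that the technical condition of [1] is not necessary for a non-convergent trajectory to exist (Example 1).

Theorem 3 shows that no decidable characterization exists without the bound on $\rho$ or without the controllability assumption.

**Literature review.** Necessity of frequency-domain conditions for absolute stability goes back to Yakubovich [2] and Fradkov and Yakubovich [3]. Megretski and Treil [4] treated any finite number of IQCs using the convexity that comes from adding widely separated time shifts; see also [5, Remark 4]. You, Gattami, and Doyle [6] approximate solutions of the dual semidefinite program by Gramians generated by finitely supported inputs. We use both ideas. Later converse results concern stability against classes of uncertain operators [7] and slope-restricted nonlinearities [8].

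That literature addresses square summability or finite gain. At $\rho=1$, convergence to zero is a different property (Example 2), and [1] is the closest work on it that we know. Our selection of active constraints is in the spirit of facial reduction [9]. Our upper bound borrows the interval-splitting argument from the proof of the Gagliardo–Nirenberg inequality [10].

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell_p$ norm, $f*g$ for convolution, and $\hat f(\theta)=\sum_kf_ke^{-\mathrm ik\theta}$. Frequencies are taken modulo $2\pi$. Positive constants $c,C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

## 2 Problem setup

Let $M_i$, $i\in\mathcal I$, be finitely many real symmetric matrices. For $z=(x,u)$ put
$$q_i(z)=z^*M_iz,\qquad S_i(N)=\sum_{k=0}^{N-1}q_i(z_k).$$
A vector subscript denotes a linear combination, as in $q_\lambda=\sum_i\lambda_iq_i$. The first two definitions are those of [1].

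**Definition (Robust stability).** A trajectory of (1) is *admissible* if every $S_i$ is bounded below. The system is *robustly asymptotically stable* if $x_k\to0$ along every admissible trajectory.

**Definition (Spectral radius).** The spectral radius $\rho$ is the infimum of the $r>0$ for which some $P\succ0$ and $\lambda\ge0$ satisfy
$$(Ax+Bu)^{\mathsf T}P(Ax+Bu)-r^2x^{\mathsf T}Px+q_\lambda(x,u)\le0\quad\text{for all }x,u. \tag{2}$$

**Assumption A.** $B$ has full column rank $m\ge1$, and $[A-e^{\mathrm i\theta}I\;\;B]$ has rank $n$ for every real $\theta$.

The second part holds for every stabilizable pair. By the first part, $x\in\ell_p$ if and only if $z\in\ell_p$. Define
$$\mathcal E_\theta=\{(x,u)\in\mathbb C^{n+m}:Ax+Bu=e^{\mathrm i\theta}x\},\qquad 
\Lambda=\{\lambda\ge0:q_\lambda\le0\text{ on every }\mathcal E_\theta\}.$$
Fix $\mu$ in the relative interior of the closed convex cone $\Lambda$. There is then $\kappa>0$ such that
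$$\kappa\mu-\lambda\in\Lambda\quad\text{for all }\lambda\in\Lambda\text{ with }\|\lambda\|\le1. \tag{3}$$

**Definition (Active constraints and margin).** The *active set* is $\mathcal J=\{i:\mu_i>0\}$. The *margin* is the even, nonnegative function
$$\gamma(\theta)=\min\{-q_\mu(v):v\in\mathcal E_\theta,\ \|v\|=1\}.$$

By (3), every $\lambda\in\Lambda$ is supported in $\mathcal J$. Another choice of $\mu$ gives the same $\mathcal J$ and changes $\gamma$ only by bounded factors. All lemmas are proved in Appendix A.

**Lemma 1.** Under Assumption A, either $\gamma\equiv0$, or $\gamma$ has finitely many zeros $\theta_j$ and $\gamma(\theta)\asymp|\theta-\theta_j|^{2s_j}$ near each, with integers $s_j\ge1$. If $\rho<1$, then $\gamma$ has no zero. If $\rho=1$ and the infimum is attained, then $\gamma$ has a zero.

When $\gamma\not\equiv0$, the *contact order* is $s=\max_js_j$, with $s=0$ if there are no zeros.

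A *multisine* is a real trajectory $z_k=\sum_je^{\mathrm ik\vartheta_j}v_j$ with finitely many distinct frequencies and $v_j\in\mathcal E_{\vartheta_j}$. Its *means* are $\bar q_i=\sum_jq_i(v_j)$, and $S_i(N)=N\bar q_i+O(1)$.

**Condition (C).** Either $\gamma\equiv0$, or some nonzero multisine has $\bar q_i\ge0$ for all $i\in\mathcal J$.

The trajectory constructed in [1] is a nonzero multisine, and the technical condition there says that its means are nonnegative for all $i\in\mathcal I$. That condition therefore implies (C).

We will use the following parametrization under Assumption A. Choose $K$ so that $A+BK$ is nilpotent on the reachable subspace, and set $y_k=u_k-Kx_k$. The trajectories with $x_0=0$, extended by zero to negative times, have the form $z=G*y$, where $G$ is real, causal, and finitely supported. The matrix $\hat G(\theta)$ has left inverse $[-K\;\;I]$, and its range is the $m$-dimensional space $\mathcal E_\theta$. Hence
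$$\Psi=-\hat G^*M_\mu\hat G\succeq0,\qquad\lambda_{\min}(\Psi)\asymp\gamma.$$
The entries of $\Psi$ are Laurent polynomials in $e^{\mathrm i\theta}$ with real coefficients.

A *pulse* is a finitely supported solution $w=G*y$ of (1) on $\mathbb Z$, real unless stated otherwise. We define $\sigma_i$ and $D$ as follows, with the integrals given by Parseval's identity:
$$\sigma_i(w)=\sum_kq_i(w_k)=\frac1{2\pi}\int_{-\pi}^{\pi}q_i(\hat w)\,d\theta,\qquad 
D(w)=-\sigma_\mu(w)=\frac1{2\pi}\int_{-\pi}^{\pi}\hat y^*\Psi\hat y\,d\theta. \tag{4}$$

## 3 Robust stability

**Theorem 1 (Exact stability and summability).** Suppose Assumption A holds and $\rho\le1$.

- **(a)** The system is robustly asymptotically stable if and only if (C) fails.
- **(b)** Suppose (C) fails, and let $1\le p<\infty$. All admissible trajectories belong to $\ell_p$ if and only if $p\ge4s+2$.

**Remark.** For rational data, (C) is decidable by quantifier elimination. The cone $\Lambda$ is semialgebraic, so an algebraic $\mu$ can be computed. If $\gamma\not\equiv0$, a multisine in (C) can use only the finitely many zeros of $\gamma$ as frequencies. What remains is a finite system of quadratic inequalities.

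The proof uses two lemmas.

**Lemma 2.** Suppose Assumption A holds and $\rho\le1$. Every admissible trajectory is $O(r^k)$ for each $r>1$. It differs by an exponentially decaying trajectory from an admissible trajectory with $x_0=0$.

When $\gamma\not\equiv0$, let $\phi$ be the real causal filter with
$$\hat\phi(\theta)=\prod_j\bigl(1-e^{\mathrm i(\theta_j-\theta)}\bigr)^s.$$
Lemma 1 gives $\Psi\succeq c|\hat\phi|^2I$.

**Lemma 3.** Suppose Assumption A holds, (C) fails, and $s\ge1$. There are $T_0$ and $C$ with the following property. For every trajectory with $x_0=0$ and every window $W=\{a,\dots,a+T-1\}$ with $a\ge0$ and $T\ge T_0$, the sequence $d=\phi*z$ satisfies
$$T\max_{k\in W}\|z_k\|^2\le C\Bigl(\max_{i\in\mathcal J,\ a\le N\le a+T}|S_i(N)|+T^{2s}\sum_{k\in W}\|d_k\|^2\Bigr). \tag{5}$$

**Proof of Theorem 1.** Both "only if" statements follow from Theorem 2(a,b) below. It remains to assume that (C) fails and show that an admissible $z$ lies in $\ell_{4s+2}$. By Lemma 2 we may take $x_0=0$. Put $d=\phi*z$ and $H_N=1+\sum_{k\le N}\|d_k\|^2$. Constants may depend on $z$.

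*Step 1: a dissipation estimate.* Replace $y_k$ by zero for $k>N$. The resulting pulse $w$ agrees with $z$ up to time $N$, and its tail is a fixed linear function of $z_N$. By (4) and $\Psi\succeq c|\hat\phi|^2I$,
$$c(H_N-1)\le c\|\phi*w\|_2^2\le D(w)\le-S_\mu(N+1)+C\|z_N\|^2.$$
Each $S_i$ is bounded below and $\mu_i>0$ on $\mathcal J$, so
$$H_N+\sum_{i\in\mathcal J}|S_i(N+1)|\le C(1+\|z_N\|^2). \tag{6}$$

*Step 2: boundedness.* We claim that if $H_N\to\infty$, then for some fixed $T$ and $C$,
$$H_N\le C(H_N-H_{N-T})\quad\text{for all large }N. \tag{7}$$
This forces exponential growth of $H_N$, contrary to Lemma 2, so $H_N$ must be bounded.

If $s=0$, then $d=z$ and (6) gives (7) with $T=1$. Thus $z\in\ell_2$, and this case is complete.

Let $s\ge1$ and $Z_N=\max_{k\le N}\|z_k\|^2$. By (5) and (6), for $N\ge T\ge T_0$,
$$T\|z_N\|^2\le C_1(1+Z_N)+C_1T^{2s}(H_N-H_{N-T}), \tag{8}$$
with $C_1$ independent of $T$. Use (8) with one fixed $T\ge2C_1$, maximize over times up to $N$, and absorb $Z_N/2$. This gives $Z_N\le C_2H_N$ for all $N$. Inserting this bound and (6) into (8), now for arbitrary $T\ge T_0$, yields
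$$cTH_N\le T+C_3H_N+C_1T^{2s}(H_N-H_{N-T}).$$
If $H_N\to\infty$, any $T$ with $cT\ge C_3+2$ gives (7). Hence $H_N$ is bounded. So are $Z_N$ and, by (6), the active sums $S_i$.

*Step 3: summability.* Let $\delta_k=\|d_k\|^2+2^{-k}$, a positive summable sequence. Start at a time after which its sum is at most $T_0^{-2s}$, and split the remaining times into consecutive windows. The window $W$ starting at $a$ is given the largest length $T$ for which $T^{2s}\sum_{k=a}^{a+T-1}\delta_k\le1$. Then $T_0\le T<\infty$, and (5) gives $\max_W\|z_k\|^2\le C/T$. By maximality of $T$,
$$\sum_{k\in W}\|z_k\|^{4s+2}\le CT^{-2s}\le4^sC\sum_{k=a}^{a+T}\delta_k.$$
Summing over the windows counts each $\delta_k$ at most twice. Thus $z\in\ell_{4s+2}$. ∎

## 4 Worst-case trajectories

The constructions in this section need no bound on $\rho$. They are proved in Appendix A.

**Theorem 2 (Worst-case trajectories).** Suppose Assumption A holds. In each case below there is a bounded admissible trajectory with $x_0=0$ and the stated property.

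- **(a)** If (C) holds: $x_k\not\to0$.
- **(b)** If $\gamma\not\equiv0$: $x\notin\ell_p$ for every $1\le p<4s+2$.
- **(c)** If $\gamma$ has a zero and $a$ is any real sequence in $\ell_6$:
$$\sum_{k<N}\|x_k\|^2=\sum_{k<N}a_k^2+O(1).$$

By Lemma 1, part (c) applies whenever $\rho=1$ is attained. If $\rho\le1$, (C) fails, and $s=1$, then Theorem 1 shows that (c) lists all possible cumulative energies, up to a bounded error.

For IQCs weighted by $\rho^{-2k}$, [1, Corollary 1] gives $\|x_k\|=O(\rho^k)$ when the infimum is attained. The next result shows that this exponential rate is exact without the technical condition.

**Corollary 1 (Exact rate).** Suppose the infimum defining $\rho$ is attained and $(A/\rho,B/\rho)$ satisfies Assumption A. Then some trajectory has all sums $\sum_{k<N}\rho^{-2k}q_i(z_k)$ bounded below and satisfies
$$\limsup_{k\to\infty}\,k^{b}\rho^{-k}\|x_k\|=\infty\quad\text{for every }b>1/6.$$

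**Proof.** The pair $(A/\rho,B/\rho)$, with the same IQCs, has attained spectral radius one. Apply Theorem 2(c) to it with $a_k=(k+2)^{-1/6}/\log(k+2)$. The cumulative state energy has order $N^{2/3}/\log^2N$, so the state is not $O(k^{-b})$. Multiply this trajectory by $\rho^k$. ∎

### 4.1 Comments on the technical condition

The first example answers the question in the conclusion of [1].

**Example 1.** Let $A=0$, $B=I_2$, $x=(a,b)$, and
$$q_{1,2}=u^{\mathsf T}(x-u)\pm ab,\qquad q_3=2a^2-b^2,\qquad q_4=2b^2-a^2.$$
The identity
$$2u^{\mathsf T}(x-u)=\|x\|^2-\|u\|^2-\|u-x\|^2 \tag{9}$$
shows that (2) holds with $r=1$, $P=I$, and $\lambda=(1,1,0,0)$. It also shows that a multisine with $\bar q_1,\bar q_2\ge0$ is constant and has $ab=0$. Then $\bar q_3,\bar q_4\ge0$ force it to vanish. Thus the technical condition fails.

Nevertheless, a non-convergent admissible trajectory exists. In round $j=1,2,\dots$, let $a$ rise linearly from $0$ to $1$ in $j^2$ steps and return in $j^2$ steps, with $b=0$. Then do the same with $a$ and $b$ exchanged.

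Here $ab=0$ throughout and $\sum_k\|x_{k+1}-x_k\|^2<\infty$, so $S_1$ and $S_2$ are bounded by (9). Let $E_j\asymp j^2$ be the state energy of one excursion. During round $j$ we have $S_3,S_4\ge\sum_{l<j}E_l-E_j$, which tends to infinity. So the trajectory is admissible, and $\rho=1$ by [1, Theorem 1].

The second example shows that each exponent $6,10,14,\dots$ occurs. For $\omega\in\mathbb R^2$ put
$$h_1(\omega)=\omega_1^2-\omega_2^2,\qquad h_2(\omega)=\omega_1\omega_2,\qquad h_3=-h_1-h_2.$$

**Example 2.** Fix $s\ge1$ and let $\Delta$ be the forward difference. Take the controllable system with state $(\omega,\Delta\omega,\dots,\Delta^{s-1}\omega)$ and input $u=\Delta^s\omega$. Let $q_i=h_i(\omega)-\|u\|^2$ for $i=1,2,3$.

On $\mathcal E_0$, the form $q_\lambda$ is traceless in $\omega$, so it is nonpositive only when the $\lambda_i$ are equal. We may therefore take $\mu=(1,1,1)$, which gives $q_\mu=-3\|u\|^2$ and $\gamma\asymp|1-e^{\mathrm i\theta}|^{2s}$. A multisine with nonnegative means is a constant with $h_1=h_2=0$, hence zero. So (C) fails.

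For $r>1$, inequality (2) holds with any $P\succ0$ satisfying $A^{\mathsf T}PA\prec r^2P$ and a large multiple of $\mu$. With Lemma 1, this gives $\rho=1$. The system is robustly asymptotically stable with exact exponent $4s+2$. Adding $\|x\|^2-\|Ax+Bu\|^2$ to each $q_i$ changes nothing on the spaces $\mathcal E_\theta$ and makes the infimum attained.

Three constraints are the fewest that allow this behavior.

**Proposition 1.** Under Assumption A, if $\gamma$ has a zero and $|\mathcal J|\le2$, then (C) holds.

### 4.2 Comments on the assumptions

Attainment is needed in the last assertion of Lemma 1. Take $A=0$, $B=I_2$, $x=(a,b)$, $u=(a',b')$, and the forms $-(a'-a)^2-b^2$ and $\pm(a^2-b'^2)$. Evaluating (2) at $x=(1,0)$, $u=(1,\pm1)$ forces $r>1$. Every $r>1$ is feasible with $P=\operatorname{diag}(1,\varepsilon)$ for small $\varepsilon$, so $\rho=1$. Yet twice the first form plus $b'^2-a^2$ is negative definite on each $\mathcal E_\theta$, so $\gamma$ has no zero.

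The hypotheses on $\rho$ and on controllability in Theorem 1 are needed for any decidable test. We prove the following in Appendix B.

**Theorem 3 (Undecidability).** For rational data of arbitrary dimension with $B$ of full column rank, robust asymptotic stability is undecidable within each of the following classes.

- **(a)** Systems with $A=0$, $B=I$, and $\rho\le\alpha$, for any fixed rational $\alpha>1$.
- **(b)** Systems with $\rho=1$ and a single uncontrollable mode, located at $1$.

## 5 Conclusion

For $\rho\le1$ and under Assumption A, we determined when all admissible trajectories converge and, in the stable case, exactly which $\ell_p$ spaces contain them. Sums of sinusoids do not account for every instability, and convergence does not imply square summability. One case that Theorems 1 and 3 leave open is that of uncontrollable modes on the unit circle when the infimum $\rho=1$ is attained. The sufficient condition for instability in [1] still applies there.

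## Appendix A — Proofs

**Proof of Lemma 1.** If $\det\Psi\equiv0$, then $\gamma\equiv0$. Otherwise $1/\gamma\asymp\operatorname{tr}\Psi^{-1}$. This function is rational in $e^{\mathrm i\theta}$ and positive away from its poles. Its poles on the circle are therefore finitely many and of even order.

If (2) holds with $r<1$, then $q_\lambda(v)\le-(1-r^2)x^*Px<0$ for nonzero $v=(x,u)\in\mathcal E_\theta$. Here $x\ne0$ because $B$ is injective. By (3), $\gamma>0$ everywhere.

Finally, suppose $\gamma>0$ everywhere. The matrix $A+BK$ has no eigenvalue on the unit circle, so the strict Kalman–Yakubovich–Popov lemma [11, Theorem 2] applies after this feedback. It states that negative definiteness of $q_\mu$ on every $\mathcal E_\theta$ is equivalent to the existence of a symmetric $P_0$ making the left side of (2) negative definite at $(r,P,\lambda)=(1,P_0,\mu)$. If some $(1,P,\lambda)$ is feasible, then $(r,P+\varepsilon P_0,\lambda+\varepsilon\mu)$ is feasible for small $\varepsilon>0$ and some $r<1$. Hence $\rho<1$. ∎

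**Proof of Lemma 2.** For $r>1$, choose $P,\lambda$ satisfying (2). Summing (2) with weights $r^{-2k-2}$ gives
$$r^{-2N}x_N^{\mathsf T}Px_N\le x_0^{\mathsf T}Px_0-\sum_{k<N}r^{-2k-2}q_\lambda(z_k).$$
The last sum is bounded below by summation by parts, since $S_\lambda$ is bounded below and the weights decrease. Thus $x_k=O(r^k)$, and likewise $u_k=O(r^k)$.

Modulo the reachable subspace, $x_k$ follows an autonomous linear recursion with no eigenvalue on the unit circle. It does not grow exponentially, so it decays exponentially. The trajectory $\tilde z$ from $x_0$ under $u=Kx$ therefore decays exponentially too. Then $q_i(z_k-\tilde z_k)-q_i(z_k)$ is absolutely summable, and $z-\tilde z$ is admissible. ∎

**Proof of Lemma 3.** Suppose not. After scaling and shifting, there are trajectory segments on $W=\{0,\dots,T-1\}$, with $T\to\infty$, such that
$$\max_W\|z_k\|=1,\qquad \max_{i\in\mathcal J,\,N\le T}\Bigl|\sum_{k=0}^{N-1}q_i(z_k)\Bigr|=o(T),\qquad T^{2s-1}\sum_W\|d_k\|^2\to0.$$
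Let $\nu$ be the degree of the filter $\phi$. Let $w$ be the real solution of $\phi*w=0$ that agrees with $z$ at times $0,\dots,\nu-1$. The causal inverse of $\phi$ has impulse response $O((1+k)^{s-1})$. By Cauchy–Schwarz,
$$\max_W\|z_k-w_k\|\le CT^{s-1/2}\Bigl(\sum_W\|d_k\|^2\Bigr)^{1/2}\to0.$$

We can write $w_k=\sum_je^{\mathrm ik\theta_j}f_j(k/T)$, where the $f_j$ are vector polynomials of degree less than $s$ that depend on $T$. For any sequence of this form and any fixed Hermitian $M$, uniformly in $t\in[0,1]$,
$$\frac1T\sum_{0\le k<tT}w_k^*Mw_k=\int_0^t\sum_jf_j^*Mf_j+O(T^{-1})\sum_j\|f_j\|_{L_2[0,1]}^2. \tag{10}$$
Indeed, the diagonal terms are Riemann sums, the cross terms are bounded by summation by parts, and all norms on these polynomials are equivalent.

Taking $M=I$ in (10) shows that the $f_j$ stay bounded. Pass to a subsequence with $f_j\to\bar f_j$. The limits are not all zero, because $\max_W\|w_k\|\to1$. They are conjugate at opposite frequencies, because $w$ is real.

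The residual of $w$ in (1) tends to zero uniformly for $0\le k<T-1$. It equals
$$\sum_je^{\mathrm ik\theta_j}\,[\,e^{\mathrm i\theta_j}I-A\;\;{-B}\,]\,f_j(k/T)+O(1/T).$$
Applying (10) to this sum shows that $\bar f_j(t)\in\mathcal E_{\theta_j}$ for all $t\in[0,1]$. Applying (10) to $w$ with $M=M_i$ gives $\int_0^t\sum_jq_i(\bar f_j)=0$ for all $t$ and all $i\in\mathcal J$, so the integrand vanishes.

Choose $t$ with some $\bar f_j(t)\ne0$. Then $\sum_je^{\mathrm ik\theta_j}\bar f_j(t)$ is a nonzero multisine whose active means are zero. This contradicts the failure of (C). ∎

The worst-case trajectories are built from slowly modulated pulses. Fix a nonzero smooth real function $\chi$ supported in $(0,1)$, and put $c_T=\sum_k\chi(k/T)^2$. For large $T$ we have $c_T\asymp T$. Assumption A is in force for the rest of this appendix.

**Lemma 4.** Let $f$ be a complex pulse and $v=\hat f(\vartheta)$. The *packet* $f^{[T]}=f*\bigl(\chi(k/T)e^{\mathrm ik\vartheta}\bigr)_k$ is a complex pulse of length at most $T+O(1)$. As $T\to\infty$:

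1. $f^{[T]}_k=\chi(k/T)e^{\mathrm ik\vartheta}v+O(1/T)$ uniformly in $k$.
2. $\sigma_i(f^{[T]})=c_Tq_i(v)+O(1/T)$.
3. If $q_\mu(\hat f(\theta))=O(|\theta-\vartheta|^{2l})$ for an integer $l\ge1$, then $D(f^{[T]})=O(T^{1-2l})$.

**Proof.** Item 1 holds because $\chi$ is Lipschitz. Put $F_T(t)=|\sum_k\chi(k/T)e^{-\mathrm ikt}|^2$. By (4),
$$\sigma_i(f^{[T]})=\frac1{2\pi}\int_{-\pi}^\pi F_T(t)\,q_i(\hat f(\vartheta+t))\,dt.$$
Parseval's identity for the $l$th difference of $\chi(k/T)$ gives $\int F_T|1-e^{\mathrm it}|^{2l}\,dt=O(T^{1-2l})$, which proves item 3. For item 2, write $q_i(\hat f(\vartheta+t))=q_i(v)+b\sin t+O(|1-e^{\mathrm it}|^2)$. The sine term integrates to zero because $F_T$ is even. ∎

Every $v\in\mathcal E_\vartheta$ arises in Lemma 4, by taking $f_k=G_k[-K\;\;I]v$. The *real form* of a complex pulse consists of its real and imaginary parts placed on consecutive disjoint intervals. This preserves each $\sigma_i$, the total energy, and the state energy.

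The next lemma explains why inactive constraints are absent from (C).

**Lemma 5.** Let $w^1,w^2,\dots$ be pulses with $\sum_jD(w^j)<\infty$. Suppose that, for $i\in\mathcal J$, the partial sums of $q_i$ along $w^j$ are bounded in absolute value uniformly in $j$. Then some admissible trajectory with $x_0=0$ equals translates of the $w^j$ on disjoint intervals and has norm at most one elsewhere.

**Proof.** The vectors $\sigma(w)=(\sigma_i(w))_i$ of pulses form a convex cone $\mathcal C$, since pulses can be scaled and placed on disjoint intervals. Let $\mathcal D$ be the closure of $\mathcal C-\mathbb R_+^{\mathcal I}$. Its polar cone is $\Lambda$, by (4) and Lemma 4(2). This has two consequences.

First, $\mathcal D$ contains the coordinate vectors with index outside $\mathcal J$. Second, by (3), every pulse $w$ satisfies
$$\operatorname{dist}(-\sigma(w),\mathcal D)=\max_{\lambda\in\Lambda,\ \|\lambda\|\le1}\bigl(-\sigma_\lambda(w)\bigr)\le\kappa D(w).$$
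Let $g^j$ be the point of $\mathcal D$ nearest to $-\sigma(w^j)$, with its inactive entries then increased until $g_i^j\ge\sum_k|q_i(w^j_k)|$. We still have $g^j\in\mathcal D$. Its active entries are bounded uniformly in $j$, and $g_i^j+\sigma_i(w^j)\ge-\kappa D(w^j)$ for all $i$.

Choose a pulse $w$ with $\sigma_i(w)\ge g_i^j-2^{-j}$ for all $i$. Let $\tilde w^j$ consist of $L$ consecutive copies of $w/\sqrt L$, so that $\sigma(\tilde w^j)=\sigma(w)$. For large $L$, its amplitude is at most one and its partial sums of $q_i$ are at least $\min(0,g_i^j)-2^{1-j}$.

Concatenate $\tilde w^1,w^1,\tilde w^2,w^2,\dots$. The block $(\tilde w^j,w^j)$ contributes at least $-\kappa D(w^j)-2^{-j}$ to every $S_i$, and these losses are summable. Partial sums within a block are uniformly bounded below. For active indices this follows from the hypothesis and the bound on $g_i^j$. For inactive indices they are at least $-2^{1-j}$, by the choice of $g_i^j$. ∎

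**Proof of Theorem 2.**

**(a)** If $\gamma\equiv0$, then $\Psi$ is singular over the field of real rational functions of $e^{\mathrm i\theta}$. Clearing denominators in a null vector gives a nonzero pulse $w$ with $D(w)=0$. Its state is not identically zero, since $B$ is injective. Apply Lemma 5 with $w^j=w$.

Otherwise let $z_k=\sum_je^{\mathrm ik\vartheta_j}v_j$ be the multisine in (C). Since $0\le\bar q_\mu=\sum_jq_\mu(v_j)\le0$, every $q_\mu(v_j)$ and every active mean is zero. Choose complex pulses with $\hat f_j(\vartheta_j)=v_j$ and put $w^{[T]}=\operatorname{Re}\sum_jf_j^{[T]}$, using frequency $\vartheta_j$ for $f_j$.

The nonpositive function $q_\mu(\hat f_j(\theta))$ vanishes at $\vartheta_j$, hence to second order. Also, $\sqrt D$ is a seminorm that does not increase on taking real parts. Lemma 4 therefore gives
$$D(w^{[T]})=O(1/T),\qquad w_k^{[T]}=\chi(k/T)z_k+O(1/T).$$
The partial sums of $q_i(w_k^{[T]})$ differ by $O(1)$ from those of $\chi(k/T)^2q_i(z_k)$. For active $i$ these are bounded uniformly in $T$ by summation by parts, because $q_i(z_k)$ has bounded partial sums and $\chi^2$ has bounded variation.

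Apply Lemma 5 with $T=2^j$ for all large $j$. The state of $z$ has mean square bounded away from zero on all sufficiently long intervals. Hence the state peaks of $w^{[T]}$ stay bounded away from zero.

**(b)** If $s=0$, take $z=G*y$, where $y$ lies in $\ell_2$ but in no $\ell_p$ with $p<2$. Every $\ell_2$ trajectory is admissible.

Let $s\ge1$ and let $\vartheta$ be a zero of $\gamma$ of order $2s$. For some coordinate vector $e$, the entry $e^{\mathsf T}\Psi^{-1}e$ has a pole of order $2s$ at $\vartheta$. By positivity, no entry of $\Psi^{-1}$ has a pole of higher order there. Let $b$ be the least common denominator of $\Psi^{-1}e$, which thus vanishes to order exactly $2s$ at $\vartheta$. The polynomial vector $\hat y=b\Psi^{-1}e$ satisfies
$$\hat y(\vartheta)\ne0,\qquad\hat y^*\Psi\hat y=|b|^2e^{\mathsf T}\Psi^{-1}e=O(|\theta-\vartheta|^{2s}).$$

Let $f=G*y$ and let $w^{[T]}$ be the real form of $T^{-1/2}f^{[T]}$. It has length $O(T)$. Lemma 4 and Hölder's inequality give, for $p\ge2$,
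$$\|w^{[T]}\|_2\asymp1,\qquad D(w^{[T]})=O(T^{-2s}),\qquad\|w^{[T]}\|_p^p\ge cT^{1-p/2}.$$
For each large $j$, take $\lceil T^{2s}/j^2\rceil$ copies with $T=2^j$. Their energies are bounded and their values of $D$ are summable, so Lemma 5 applies. For $2\le p<4s+2$, the resulting trajectory has
$$\|z\|_p^p\ge c\sum_jj^{-2}\,2^{j(2s+1-p/2)}=\infty.$$
The case $p<2$ follows from the case $p=2$.

**(c)** Consider the compact set of vectors $(q_i(v))_i$, where $v$ ranges over the unit vectors of all the spaces $\mathcal E_\theta$. Its convex hull meets $\mathbb R_+^{\mathcal I}$. Otherwise separation would give $\lambda\ge0$ with $q_\lambda$ negative definite on every $\mathcal E_\theta$, and (3) would give $\gamma>0$. So there is a finite nonempty family of nonzero $v_j\in\mathcal E_{\vartheta_j}$, possibly with repeated frequencies, such that
$$\sum_jq_i(v_j)\ge0\quad\text{for all }i\in\mathcal I. \tag{11}$$

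Concatenate the real forms of their packets with a common $T$. By Lemma 4, the result has length $O(T)$, total and state energies of order $T$, and $\sigma_i\ge-C/T$. After normalization we obtain, for every large $L$, a pulse of length at most $L$ with state energy one, uniformly bounded total energy, and $\sigma_i\ge-CL^{-2}$.

If $a\in\ell_2$, the zero trajectory suffices. Otherwise let $N_j$ be the least $N$ with $\sum_{k<N}a_k^2\ge j$, and put $L_j=N_{j+1}-N_j$. Since $a_k\to0$, Hölder's inequality gives, for large $j$,
$$\frac18\le\Bigl(\sum_{N_j\le k<N_{j+1}}a_k^2\Bigr)^3\le L_j^2\sum_{N_j\le k<N_{j+1}}a_k^6.$$
Thus $\sum_jL_j^{-2}<\infty$, with the sum taken over large $j$. For these $j$, place the pulse for $L=L_j$ in $[N_j,N_{j+1})$, and use zeros elsewhere. The losses in each $S_i$ are summable and the pulses have bounded energy, so the trajectory is admissible. For $N_j\le N\le N_{j+1}$, both sums in (c) equal $j+O(1)$. ∎

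**Proof of Proposition 1.** If $\mathcal J$ is empty, then $\gamma\equiv0$. Otherwise take the vectors in (11). Since $q_\mu(v_j)\le0$, each $q_\mu(v_j)$ is zero and (11) is an equality for $i\in\mathcal J$.

The real and imaginary parts of the sequences $e^{\mathrm ik\vartheta_j}v_j$ span a nonzero real space of multisines. The semidefinite form $\bar q_\mu$ vanishes on this space. Fix $i\in\mathcal J$. The values of $\bar q_i$ on the spanning sequences add up to zero, so $\bar q_i$ is not definite and vanishes at some nonzero element. The other active mean, if there is one, vanishes there too because $\bar q_\mu=0$. ∎

## Appendix B — Undecidability

Hooper [12] proved that no algorithm decides whether a given Turing machine has a configuration, with arbitrary state and arbitrary infinite tape, from which it never halts. We use the standard affine encoding of machines, as applied to stability questions in [13].

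Regard the tape as two stacks over $\{0,\dots,\nu-1\}$. Represent pushing the symbol $a$ by $t\mapsto(2a+t)/(2\nu)$. These maps send $[0,1]$ onto disjoint closed intervals $I_a$, and popping is the inverse map. The instructions become rational affine maps $f_l$ on disjoint boxes $U_l=\{\text{state}\}\times I_a\times I_b\subset\mathbb R^3$.

An infinite computation gives an infinite orbit in these boxes. Conversely, decode a number by popping as long as possible and then padding with zeros. Decoding commutes with pushes and legal pops, so an infinite orbit gives an infinite computation.

One step $\eta\mapsto\eta'$ is described by
$$\delta_l^2=\delta_l,\qquad\sum_l\delta_l=1,\qquad\eta\in\sum_l\delta_lU_l,\qquad\eta'=\sum_l\delta_lf_l(\eta),$$
where the inclusion stands for linear bounds on the coordinates. Write these conditions as $g_j(\xi)\ge0$ at $\tau=1$, with rational quadratic forms $g_j$ in $\xi=(\tau,\eta,\eta',\delta)$. Include $g_0=R\tau^2-\|\xi\|^2$, with the integer $R$ large enough to make it redundant.

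Call $(\bar\xi_k)_{k\ge0}$ a *run* if $\bar\tau_k=1$, $g_j(\bar\xi_k)\ge0$, and $\bar\eta_{k+1}=\bar\eta'_k$ for all $j,k$. The existence of a run is undecidable.

**Proof of Theorem 3.** A superscript $+$ denotes the next value of a state variable, which we take as an input. Both reductions use the forms
$$g_j(\xi^+)-g_j(\xi)\quad\text{for all }j,\qquad-(\tau^+-\alpha\tau)^2-\|\eta^+-\alpha\eta'\|^2. \tag{12}$$
If a trajectory is admissible for (12) and $|\tau_k|\to\infty$, then a run exists. Indeed, each $g_j(\xi_k)$ is bounded below, and both residuals in the last form tend to zero. So $\xi_k/\tau_k$ is eventually bounded and $\tau_{k+1}/\tau_k\to\alpha$. By a diagonal argument, some sequence of increasingly late shifts of $\xi_k/\tau_k$ converges pointwise, and its limit is a run.

In each part we show that the system is robustly asymptotically stable exactly when no run exists.

**(a)** Use the state $\xi$, the forms (12), and the form $g_0(\xi^+)$. A run gives the divergent admissible trajectory $\alpha^k\bar\xi_k$.

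Conversely, along an admissible trajectory, $\tau_{k+1}-\alpha\tau_k$ is square summable. Hence $\tau_k$ is a multiple of $\alpha^k$ plus an $\ell_2$ sequence. If no run exists, that multiple is zero, and the form $g_0(\xi^+)$ gives $\xi\in\ell_2$.

To bound $\rho$, take $x^{\mathsf T}Px=\tau^2+\varepsilon\|\xi\|^2$. Put multiplier $\varepsilon$ on $g_0(\xi^+)$ and $\lambda$ on the last form of (12). Then (2) follows from
$$(1+\varepsilon R)(\tau^+)^2-\lambda(\tau^+-\alpha\tau)^2\le r^2\tau^2,$$
which holds for any $r>\alpha$ when $\varepsilon$ is small and $\lambda$ is large.

**(b)** Use the state $(\zeta,\omega,\xi)$, where $\omega=(t,b)\in\mathbb R^2$ and the scalar $\zeta$ obeys $\zeta_{k+1}=\zeta_k$. The input is $(\omega^+,\xi^+)$. Take (12) with $\alpha=1$, together with
$$(t^+)^2-t^2-\zeta^2,\qquad(\tau^+)^2-\tau^2\pm\zeta(t^+-t), \tag{13}$$
$$2R\zeta t-\|\xi^+\|^2-\|\omega^+-\omega\|^2+h_i(\omega),\qquad i=1,2,3. \tag{14}$$

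Consider an admissible trajectory. If $\zeta\ne0$, then (13) gives $t_N^2\ge\zeta^2N-C$ and $\tau_N^2\ge|\zeta t_N|-C$, so a run exists. If $\zeta=0$, adding the forms (14) gives $\xi\in\ell_2$. Moreover, $\omega$ is then admissible for Example 2 with $s=1$, so $\omega_k\to0$. Thus the system is stable if no run exists.

Given a run, set
$$\zeta=1,\qquad t_k=\sqrt k,\qquad b_k=\sqrt{2k}\cos(k^{2/3}),\qquad\xi_k=k^{1/4}\bar\xi_k.$$
The telescoping forms in (12) and (13) have nonnegative partial sums, and the last form in (12) is $O(k^{-3/2})$. For (14), we have $\|\omega_{k+1}-\omega_k\|^2=O(k^{1/3})$ and
$$h_1(\omega_k)=-k\cos(2k^{2/3}),\qquad h_2(\omega_k)=\sqrt2\,k\cos(k^{2/3}).$$
The Kusmin–Landau inequality [14, Theorem 2.1] bounds $|\sum e^{\mathrm if(k)}|$ by $C/\varepsilon$ on any interval where $f'$ is monotone and $\varepsilon\le f'\le\pi$. The two cosines therefore have partial sums $O(N^{1/3})$. Summation by parts gives $\sum_{k<N}h_i(\omega_k)=O(N^{4/3})$. Since $\|\xi_{k+1}\|^2\le R\sqrt{k+1}$, the partial sums of (14) are at least $\frac23RN^{3/2}-O(N^{4/3})$. So this divergent trajectory is admissible.

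It remains to show that $\rho=1$. Take $x^{\mathsf T}Px=\|\omega\|^2+\|\xi\|^2+L\zeta^2$, with multiplier $\lambda/3$ on each form in (14), where $\lambda>1$. After maximizing over the input, (2) follows from
$$\frac{\lambda}{\lambda-1}\|\omega\|^2+2\lambda R|\zeta|\,\|\omega\|+L\zeta^2\le r^2\bigl(\|\omega\|^2+L\zeta^2\bigr).$$
For any $r>1$ this holds on choosing first $\lambda$ and then $L$ large. Thus $\rho\le1$.

Finally, evaluate (2) at $\zeta=0$, $\xi=\xi^+=0$, and $\omega=\omega^+$, once with $\omega=(1,0)$ and once with $\omega=(0,1)$. Every constraint form cancels in the sum of the two inequalities, which forces $r\ge1$. ∎

## References

1. B. Van Scoy and L. Lessard. Integral quadratic constraints: Exact convergence rates and worst-case trajectories. arXiv:1903.07668, 2019.
2. V. A. Yakubovich. Minimization of quadratic functionals under quadratic constraints, and the necessity of a frequency condition in the quadratic criterion for absolute stability of nonlinear control systems. *Dokl. Akad. Nauk SSSR*, 1973.
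3. A. L. Fradkov and V. A. Yakubovich. Necessary and sufficient conditions for absolute stability in classes of systems with two integral quadratic relations. *Dokl. Akad. Nauk SSSR*, 213(4):798–801, 1973.
4. A. Megretski and S. Treil. Power distribution inequalities in optimization and robustness of uncertain systems. *J. Math. Systems, Estimation, and Control*, 3(3):301–319, 1993.
5. A. Megretski and A. Rantzer. System analysis via integral quadratic constraints. *IEEE Trans. Automatic Control*, 42(6):819–830, 1997.
6. S. You, A. Gattami, and J. C. Doyle. Primal robustness and semidefinite cones. arXiv:1503.07561, 2015.
7. S. Z. Khong and C.-Y. Kao. Converse theorems for integral quadratic constraints. arXiv:1905.10600, 2019.
8. A. Kharitenko and C. W. Scherer. On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. arXiv:2210.14992, 2022.
9. J. M. Borwein and H. Wolkowicz. Regularizing the abstract convex program. *J. Math. Anal. Appl.*, 83:495–530, 1981.
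10. L. Nirenberg. On elliptic partial differential equations. *Ann. Scuola Norm. Sup. Pisa*, 13:115–162, 1959.
11. A. Rantzer. On the Kalman–Yakubovich–Popov lemma. *Systems & Control Letters*, 28(1):7–10, 1996.
12. P. K. Hooper. The undecidability of the Turing machine immortality problem. *J. Symbolic Logic*, 31(2):219–234, 1966.
13. V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. *J. Computer and System Sciences*, 62:442–462, 2001.
14. S. W. Graham and G. Kolesnik. *Van der Corput's Method of Exponential Sums*. Cambridge University Press, 1991.
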